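# A Short Proof of the Kushner–Shwartz Theorem on Stochastic Approximations with State Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kushner and Shwartz that identifies the limit ODE of $X_{n+1}=X_n+a_nf(X_n,\xi_n)$. The iterates lie in a compact subset of a locally convex metric linear space, and the gains have bounded variation, tend to zero and have infinite sum. The state–noise pair is Markov and tight. The noise has a Feller kernel with one invariant measure for each frozen state, and these measures are tight. The function $f$ is bounded and may be discontinuous, provided that a fixed number of transitions smooths it. The proof stops the accumulated averaging error where it is largest and takes the expected occupation measure up to that index. This reduces the problem to one sequence of nonrandom measures. Time blocks, random measures, Skorokhod imbedding and Poisson equations are not needed. One of the original hypotheses, on tightness of conditional laws, is shown to be unnecessary.

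## 1. Introduction

The subject of this paper is the recursion

$$X_{n+1}=X_n+a_nf(X_n,\xi_n),\tag{1.1}$$

in which $\xi_n$ is drawn from a kernel $P_{X_n}(\xi_{n-1},\cdot)$ that depends on the current iterate. Suppose that $P_x$ has a unique invariant measure $\pi_x$ for each $x$. For small gains, the iterates should then follow the equation

$$\dot x=\bar f(x),\qquad \bar f(x)=\int f(x,\xi)\,\pi_x(d\xi).\tag{1.2}$$

Kushner and Shwartz [1, Theorem 1] proved this in the sense of weak convergence, with no mixing condition and without continuity of $f$. They cut time into blocks and average the conditional laws of the noise over each block. After a truncation and a Skorokhod imbedding, they extract subsequences depending on the time and the sample point, and show that the limit measures are invariant. A martingale characterization then gives (1.2). See [2, Chapter 8] for a textbook account of this circle of methods.

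The Poisson equation method [3] needs solvability and regularity assumptions that are absent from [1]. The most economical general method known to us is that of occupation measures, due in this context to Kurtz [4]. There one proves tightness of the laws of random measures on time and noise, takes their limit jointly with the paths, disintegrates the random limit in time, and identifies it along the limit path. Borkar [5] developed a pathwise version. Detailed treatments of that version, for compact noise spaces and square summable gains, are in [6] and [7].

The proof below removes both the random measures and the joint limit. Let $\tau$ be the index at which the partial sums of $a_jh(X_j,\xi_{j-1})$ are largest, where $h$ is a component of the averaging error. The expected maximum is exactly the integral of $h$ against the *nonrandom* measure

$$E\sum_{n\le j<\tau}a_j\,\delta_{(X_j,\xi_{j-1})}.$$

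These measures are tight because the noise is tight, and their limits are invariant. Hence the expected maximum tends to zero. The noise is thus eliminated before any limit of paths is taken.

Most of the ingredients are old. Identifying the limit by invariance is the idea of [1]. The criterion (2.2) below is an $L^1$ form of the Kushner–Clark condition [8], and the martingale and summation by parts estimates are the usual ones (compare [6, Lemma 3.2]). Applying the Krylov–Bogolyubov construction to a worst orbit segment is the classical route to uniform and one-sided ergodic theorems [9], [10]; Breiman [11] gave a related law of large numbers for Feller chains. Linearizing a maximum by selecting the maximizing index is a standard device in harmonic analysis. Our contribution is their combination in Step 2 of the proof, which we have not seen used for this problem.

Section 2 proves the theorem and, in Euclidean space, its version for non-unique invariant measures. Section 3 gives two examples concerning the hypotheses.

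## 2. Limit Theorems for a Markov State–Noise Pair

The iterates take values in a real locally convex space $B$ with an invariant metric $d$. The letter $\ell$ denotes a continuous linear functional on $B$, and $p$ a continuous seminorm. For $B=R^r$, one can read these as a coordinate and the norm.

A $B$-valued function is *bounded* if every $p$ is bounded on its range. Vector integrals are defined by $\ell\int\phi=\int\ell\phi$, so that $p(\int\phi)\le\int p(\phi)$ by the Hahn–Banach theorem. As in [1], the integrals in (1.2) and (A2.7) are understood to exist. This is automatic if $B$ is complete and separable.

The statement in [1] speaks only of a metric linear space, and its proof is written out for $R^r$. We make local convexity explicit because the statement is false in arbitrary metric linear spaces (Example 3b). Normed spaces and metrizable weak topologies are covered.

**Assumptions.** The numbering agrees with [1].

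**A2.1.** The process $Z_n=(X_n,\xi_{n-1})$, $n\ge0$, is Markov, not necessarily homogeneous. The $X_n$ lie in a compact set $H\subset B$, and the $\xi_n$ in a complete separable metric space $S$.

**A2.2.** The laws of the $\xi_n$ are tight.

**A2.3.** Given $Z_n=(x,\xi)$, the law of $\xi_n$ is $P_x(\xi,\cdot)$, the same for all $n$. For each $v\in C_b(S)$, the function $P_xv(\xi)=\int v(\xi')P_x(\xi,d\xi')$ is continuous in $(x,\xi)$.

**A2.4.** Each $P_x$, $x\in H$, has exactly one invariant probability measure $\pi_x$, and $\{\pi_x:x\in H\}$ is tight.

**A2.5.** $0<a_n\to0$, $\sum a_n=\infty$ and $\sum|a_{n+1}-a_n|<\infty$.

**A2.6.** The Borel function $f$ is bounded.

**A2.7.** For some integer $c\ge0$, the function
$$F(x,\xi)=\int f(x,\xi')\,P_x^{c+1}(\xi,d\xi')$$
is continuous, and the functions $F_j(z)=E[f(X_{j+c},\xi_{j+c})\mid Z_j=z]$ converge to $F$ uniformly on compact sets.

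The further assumption (A2.8) of [1] will not be used.

Put $t_n=\sum_{j<n}a_j$ and $m(t)=\max\{n:t_n\le t\}$. Let $x^n(\cdot)$ be the piecewise linear path with value $X_j$ at time $t_j-t_n$, for $j\ge n$. Write $\mathcal F_j=\sigma(Z_0,\dots,Z_j)$ and $E_j=E[\,\cdot\mid\mathcal F_j]$.

Fix a countable family $V\subset C_b(S)$ that separates probability measures, and set
$$g_v(x,\xi)=v(\xi)-P_xv(\xi).$$
These functions are bounded and continuous, and a probability measure $\pi$ is invariant for $P_x$ if and only if

$$\int g_v(x,\xi)\,\pi(d\xi)=0\quad\text{for all }v\in V.\tag{2.1}$$

**Theorem 1.** *Let $B$ be as above and assume* (A2.1) *to* (A2.7). *Then $\bar f$ is continuous on $H$, and $\{x^n(\cdot)\}$ is tight in $C([0,\infty);B)$. With probability one, any weak limit $x(\cdot)$ takes values in $H$ and satisfies $\dot x(t)=\bar f(x(t))$ for all $t\ge0$.*

**Proof.** *Step 1. Three rules for weighted sums.* For uniformly bounded sequences of real random variables, write $Y_j\sim Y_j'$ if, for every $T<\infty$,

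$$E\max_{n\le k\le m(t_n+T)}\Big|\sum_{j=n}^{k-1}a_j(Y_j-Y_j')\Big|\to0\quad\text{as }n\to\infty.\tag{2.2}$$

This is an equivalence relation, and it obeys three rules:

* (R1) $Y_j\sim Y_j'$ if $E|Y_j-Y_j'|\to0$.
* (R2) $Y_j\sim Y_{j+1}$.
* (R3) $Y_j\sim E_jY_j$ if, for some fixed $q$, each $Y_j$ is $\mathcal F_{j+q}$-measurable.

Rule (R1) holds because the weights in (2.2) sum to at most $T$. For the others, let $|Y_j|\le M$ and $\alpha_n=\sup_{j\ge n}a_j$. Summation by parts gives
$$\Big|\sum_{j=n}^{k-1}a_j(Y_{j+1}-Y_j)\Big|\le M\Big(2\alpha_n+\sum_{j\ge n}|a_{j+1}-a_j|\Big),$$
which proves (R2). For (R3), write
$$Y_j-E_jY_j=\sum_{i=0}^{q-1}\big(E_{j+i+1}Y_j-E_{j+i}Y_j\big).$$
For fixed $i$, the summands are martingale differences in $j$, bounded by $2M$. By Doob's inequality, the corresponding maximum in (2.2) has second moment at most $16M^2T\alpha_n$, which tends to zero.

Applying (R2) $c$ times, then (R3), then (R1), we get

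$$\ell f(X_j,\xi_j)\sim\ell f(X_{j+c},\xi_{j+c})\sim\ell F_j(Z_j)\sim\ell F(Z_j).\tag{2.3}$$

The last link uses (A2.7), boundedness, and the tightness of $\{Z_j\}$.

Next let $u\in C(H)$ and $v\in V$. The function $u$ is uniformly continuous, and $d(X_{j+1},X_j)\to0$ uniformly in $\omega$. So (R2), (R1) and (R3) give
$$u(X_j)v(\xi_{j-1})\sim u(X_{j+1})v(\xi_j)\sim u(X_j)v(\xi_j)\sim u(X_j)P_{X_j}v(\xi_{j-1}).$$
In other words,

$$u(X_j)\,g_v(Z_j)\sim0.\tag{2.4}$$

*Step 2. Stopping at the maximum.* Let $h\in C_b(H\times S)$ satisfy $\int h(x,\xi)\pi(d\xi)\le0$ whenever $x\in H$ and $\pi$ is an invariant probability measure of $P_x$. We claim that, for every $T$,

$$R_n:=E\max_{n\le k\le m(t_n+T)}\ \sum_{j=n}^{k-1}a_jh(Z_j)\to0.\tag{2.5}$$

The empty sum is allowed, so $R_n\ge0$. Let $\tau_n$ be the first $k$ that attains the maximum, and define a nonrandom measure on $H\times S$ by

$$\mu_n(A)=E\sum_{j=n}^{\tau_n-1}a_jI_A(Z_j).\tag{2.6}$$

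It has three properties:

1. $\int h\,d\mu_n=R_n$.
2. $\mu_n(A)\le T\sup_jP\{Z_j\in A\}$, so the $\mu_n$ are tight and have mass at most $T$.
3. $\int u(x)g_v(x,\xi)\,d\mu_n\to0$ for $u\in C(H)$ and $v\in V$.

The third follows from (2.4). It does not require $\tau_n$ to be a stopping time, because the maximum in (2.2) dominates the sum up to any random index in its range.

By Prokhorov's theorem, there is a subsequence along which $R_n$ tends to its upper limit and $\mu_n$ converges weakly to a finite measure $\mu$. Disintegrate it as $\mu(dx,d\xi)=\nu(dx)\rho_x(d\xi)$, with each $\rho_x$ a probability measure. Property 3 gives
$$\int u(x)\Big[\int g_v(x,\xi)\,\rho_x(d\xi)\Big]\nu(dx)=0\quad\text{for all }u\in C(H).$$
The bracket therefore vanishes for $\nu$-almost every $x$, simultaneously for the countably many $v\in V$. By (2.1), $\rho_x$ is invariant for $P_x$ at those $x$. Hence $\limsup R_n=\int h\,d\mu\le0$, which proves (2.5).

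*Step 3. Continuity of $\bar f$.* Let $x_k\to x$ in $H$. If $\pi_{x_k}\Rightarrow\pi$ along a subsequence, then $\delta_{x_k}\otimes\pi_{x_k}\Rightarrow\delta_x\otimes\pi$ along it. Thus (2.1) passes to the limit, and $\pi=\pi_x$. By the tightness in (A2.4), the whole sequence $\delta_{x_k}\otimes\pi_{x_k}$ converges to $\delta_x\otimes\pi_x$.

Invariance gives $\bar f(x)=\int F(x,\xi)\pi_x(d\xi)$, and $F$ is bounded and continuous. So $\ell\bar f(x_k)\to\ell\bar f(x)$ for every $\ell$, which settles the case $B=R^r$.

In infinite dimensions we add a standard fact [12]: weak convergence of probability measures on a separable metric space is uniform over any uniformly bounded family of functions that is equicontinuous at each point. Applied to $\{\ell F:|\ell|\le p\}$, it gives $p(\bar f(x_k)-\bar f(x))\to0$.

*Step 4. The limit equation.* Apply Step 2 to both functions $h(x,\xi)=\pm\ell(F(x,\xi)-\bar f(x))$. Together with (2.3), this gives

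$$\ell f(X_j,\xi_j)\sim\ell\bar f(X_j).\tag{2.7}$$

All the paths $x^n(\cdot)$ lie in the compact set $\hat H$ formed by the segments with both endpoints in $H$. They satisfy $p(x^n(t)-x^n(s))\le|t-s|\sup p(f)$, so tightness follows from the Arzelà–Ascoli theorem. Also $d(x^n(t),X_{m(t_n+t)})\to0$ uniformly in $t$ and $\omega$, so any weak limit $x(\cdot)$ stays in $H$.

Let $b$ be a continuous extension of $\ell\bar f$ to $\hat H$ (Tietze's theorem). Since $b$ is uniformly continuous,

$$\ell x^n(t)-\ell x^n(0)-\int_0^tb(x^n(s))\,ds=\sum_{j=n}^{m(t_n+t)-1}a_j\big[\ell f(X_j,\xi_j)-b(X_j)\big]+o(1),\tag{2.8}$$

uniformly in $t\le T$ and $\omega$. The functional
$$\Phi(y)=\max_{t\le T}\Big|\ell y(t)-\ell y(0)-\int_0^tb(y(s))\,ds\Big|$$
is bounded and continuous on $C([0,\infty);\hat H)$. By (2.7) and (2.8), $E\Phi(x^n)\to0$, and so $E\Phi(x)=0$.

Thus $\Phi$ vanishes on the support of the law of $x(\cdot)$, a set of full measure that does not depend on $\ell$ or $T$. With probability one, therefore,
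$$x(t)=x(0)+\int_0^t\bar f(x(s))\,ds\quad\text{for all }t\ge0.$$
The integrand is continuous, so this is (1.2). Q.E.D.

**Remark.** For abstract state spaces, [1] expresses the conclusion as
$$g(x(t))-g(x(0))=\int_0^tg_x(x(s))\,\bar f(x(s))\,ds$$
for smooth real $g$. This follows from Theorem 1 by the chain rule, since $x(\cdot)$ is continuously differentiable.

**Non-unique invariant measures.** Steps 1 and 2 make no use of (A2.4). They therefore also give the Euclidean case of [1, Theorem 2]. Let $\mathcal P^x$ be the set of invariant probability measures of $P_x$, and put
$$C(x)=\Big\{\int f(x,\xi)\,\pi(d\xi):\pi\in\mathcal P^x\Big\}.$$

**Theorem 2.** *Let $B=R^r$. Assume* (A2.1) *to* (A2.7), *with* (A2.4) *replaced by the condition that each $\mathcal P^x$ is nonempty and $\bigcup_{x\in H}\mathcal P^x$ is tight. Then $\{x^n(\cdot)\}$ is tight, and with probability one any weak limit satisfies $\dot x(t)\in C(x(t))$ for almost every $t$.*

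**Proof.** As in Step 4, the paths are tight, and any limit is Lipschitz with values in $H$. As in Step 3, the set $\{(x,\pi):x\in H,\ \pi\in\mathcal P^x\}$ is compact, and $\int f(x,\cdot)\,d\pi=\int F(x,\cdot)\,d\pi$ is continuous on it. So $C(x)$ is compact and convex, and $\sigma_\ell(x)=\max_{y\in C(x)}\ell y$ is bounded and upper semicontinuous. Choose continuous functions $b_i$ decreasing to $\sigma_\ell$ on $H$.

Step 2 applies to $h=\ell F-b_i$. Repeat Step 4 with an extension of $b_i$ in place of $b$, and without the absolute value in $\Phi$. By (2.3), (2.5) and (2.8), with probability one,

$$\ell x(t)-\ell x(s)\le\int_s^tb_i(x(w))\,dw\quad\text{for all }t\ge s,\tag{2.9}$$

in the case $s=0$. The same holds for any fixed $s$, because $x(s+\cdot)$ is the weak limit of $x^{m(t_n+s)}(\cdot)$ along the chosen subsequence.

Outside one null set, (2.9) then holds for all $i$, all $\ell$ in a countable dense set, and all rational $s$. By continuity it holds for all $s$. Letting $i\to\infty$ and differentiating gives $\ell\dot x(t)\le\sigma_\ell(x(t))$ for all these $\ell$ and almost every $t$. Since $C(x(t))$ is compact and convex, it contains $\dot x(t)$. Q.E.D.

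## 3. Examples

In both examples $a_n=1/(n+1)$ and $f$ is continuous, so that (A2.7) holds with $c=0$.

**3a. A process that violates (A2.8).** Assumption (A2.8) of [1] applies when $S$ is compact or the $\xi_n$ are independent. In other cases it requires at least the following. For each compact $K\subset S$ there is an $N(K)$ such that, for each $T$, the conditional laws of $\xi_{j-1}$ given $Z_n$ form a tight family over
$$\xi_{n-1}\in K,\qquad j-n\ge N(K),\qquad t_j-t_n\le T.$$
We show that this does not follow from the other assumptions.

Let $e_1,e_2,\dots$ be orthonormal in a Hilbert space, and let $S=\{0\}\cup\{e_k/i:1\le i\le k\}$. This set is closed and noncompact, and $0$ is its only accumulation point. The noise moves deterministically: $e_k/i$ goes to $e_k/(i-1)$ for $i\ge2$, while $e_k$ and $0$ go to $0$. This map at most doubles norms, so it is continuous. Every orbit reaches $0$, so $\delta_0$ is the only invariant probability measure.

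Start from $\xi_{-1}=e_\kappa/\kappa$, where $P\{\kappa=k\}=2^{-k}$. The $\xi_n$ are dependent, and they are tight because $\xi_n\to0$ almost surely. With $f(x,\xi)=\|\xi\|-x$, $X_0=0$ and $H=[0,1]$, Theorem 1 applies and gives $\dot x=-x$.

Now take the compact set $K=\{0\}\cup\{e_{2n}/n:n\ge1\}$ and $j=2n-1$. Then $j-n\to\infty$ and $t_j-t_n\le1$. On the event $\{\kappa=2n\}$ we have $\xi_{n-1}=e_{2n}/n\in K$, and the conditional law of $\xi_{j-1}$ is $\delta_{e_{2n}}$. These laws are not tight.

**3b. Failure without local convexity.** Let $B=L^{1/4}[0,1]$, with the invariant metric $d(y,z)=\int|y-z|^{1/4}$. The curve $\gamma(s)=I_{[0,s]}$ satisfies $d(\gamma(s),\gamma(s'))=|s-s'|$, so $H=\gamma([0,1])$ is compact. Put
$$X_n=\gamma(|\sin\sqrt n|),\qquad y_n=(X_{n+1}-X_n)/a_n.$$
Then $d(y_n,0)\le(n+1)^{1/4}(\sqrt{n+1}-\sqrt n)\to0$.

Let $S$ be the one-point compactification of $\{-1,0,1,\dots\}$. The noise moves by $k\mapsto k+1$ and fixes $\infty$, with $\xi_n=n$. Its only invariant probability measure is $\delta_\infty$. Set $f(x,k)=y_k$, where $y_{-1}=y_\infty=0$. Then $f$ is continuous with compact range, and (1.1) and (A2.1) to (A2.7) hold. All the integrals involved are against point masses.

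Fix $\delta>0$. The indices $n\le j\le(1+\delta)n$ satisfy $t_j-t_n\le\delta$. Over them, $\sqrt j$ crosses an interval whose length tends to infinity, in steps that tend to zero. So for large $n$ the path $x^n(\cdot)$ comes close to both $\gamma(0)$ and $\gamma(1)$ during $[0,\delta]$. Since $\delta$ is arbitrary, $\{x^n(\cdot)\}$ is not tight.
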